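# When Do Two Items Identify a Preference Distribution on a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that each user reports only their distance to one of two known items. On a discrete line, any two items are known to identify the distribution of user preferences. We determine when the same holds for arbitrary distributions on a network, meaning a finite connected metric graph. Two items identify every distribution exactly when they identify every finitely supported one. This happens exactly when the network is a comb, possibly with rungs between neighboring teeth, and an associated graph on the real line has no cycle. For trees we give a Euclid-type test, which halts for rational lengths and for almost all tooth heights. When it accepts, $n$ noiseless answers per item give Wasserstein error $O(n^{-1/2})$. In one family of four-tooth combs, the identifiable members are exactly the totally irrational points of the Rauzy gasket. With three items, the reduction to finitely supported distributions already fails on a star.

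**Index Terms**—Preference learning, identifiability, metric graphs, Rauzy gasket

## I. INTRODUCTION

We study the problem, posed by Tatli, Nowak and Vinayak [1], of learning a population's preferences from one distance measurement per user. Each user has a hidden ideal point and reports how far it lies from a known item. The learner sees one distribution of distances per item and cannot pair answers across items.

Theorem 1 of [1] says that any two items suffice on a discrete line. The same paper observes that a complete graph needs almost all of its nodes, and it leaves other graphs and continuous domains open. We ask what is special about the line: *on which networks do two items identify every preference distribution?*

It is not enough that the two distances determine each individual, because two groups of users can give the same histograms. Distinguishing all finite groups might not be enough either, because two continuous distributions could still agree.

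**Our contributions.** We prove that for two items on any network, finite groups are the only obstruction, and we characterize the networks without one (Theorem 1). For trees we give an arithmetic test that halts for rational lengths and almost all tooth heights (Theorem 2). It decides the rank question of [1] for two items on every unweighted tree (Corollary 2), and it gives a recovery rate whenever it accepts (Theorem 3). We solve a family of trees in which the identifiable members form a fractal (Theorem 4). Finally, we show that with three items, finite groups are no longer the only obstruction (Theorem 5).

**Related works.** Later work on learning populations from few queries uses comparisons or graded responses in Euclidean space [2], [3]. Locating one point from its distances to landmarks is the metric dimension problem [4].

By duality, our question asks when sums of two radial functions are dense in the continuous functions. Marshall and O'Farrell [5], [6] studied sums of two function algebras through *bolts*, which are sequences of points that alternately share a level of the first function and of the second. The absence of closed bolts implies density when all bolt-connected classes are closed, but not in general. For instance, for irrational $\alpha$ the graphs of $x$ and $x+\alpha \bmod 1$ over $[0,1)$ contain no closed bolt, yet they carry two distributions with equal marginals. Theorem 1 removes the closedness hypothesis for distance functions on networks, where the classes can be dense.

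We borrow several ideas from dynamics. Lemma 1 is the length inequality for systems of interval isometries with independent generators [7], [8]. Our test adapts Rauzy induction for such systems [9] to reflections. The Rauzy gasket goes back to [10] and is known to parametrize certain "thin" systems of three translations [7], [11], [12]. The translations of [11] are products of the reflections in Theorem 4.

Section II treats general networks, Section III treats trees, and Section IV gives examples. Proofs are in Section V. Section VI considers more items and higher dimensions, and Section VII concludes.

## II. TWO ITEMS ON A NETWORK

### A. Problem Setup

A *network* $\Gamma$ is a finite connected graph whose edges are intervals of positive length, with shortest-path distance $d$. Users and items may lie anywhere on the edges. We write $|E|$ for the length of a subset of $\Gamma$ or $\mathbb R$.

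For an item $i$ and a finite signed measure $f$ on $\Gamma$, let $\mathbf M_i f$ be the image of $f$ under $x\mapsto d(i,x)$. If the users have distribution $p^*$, the answers for item $i$ have distribution $q_i=\mathbf M_ip^*$. A set of items *identifies* a class of distributions if the $q_i$ distinguish any two members of the class.

Call $f$ *null* if $\mathbf M_if=0$ for every item. The positive and negative parts of a null measure have equal mass. So all distributions are identified exactly when there is no nonzero null measure, and likewise for finite supports.

Fix two items $a\ne b$ and put
$$D=d(a,b),\qquad r=d(a,\cdot),\qquad s=d(b,\cdot).$$

A *comb* consists of a spine $[0,D]\times\{0\}$, with $a=(0,0)$ and $b=(D,0)$, and finitely many teeth $\{t_j\}\times[0,h_j]$. The positions $t_j\in[0,D]$ are distinct and the heights $h_j$ are positive. A *rung* is a horizontal segment at positive height joining two neighboring teeth. With or without rungs,
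$$r(t,h)=t+h,\qquad s(t,h)=D-t+h. \tag{1}$$

Let $\mathcal H$ be the graph on $\mathbb R$ with one edge $\{t-h,t+h\}$ for each point $(t,h)\in\Gamma$ with $h>0$. The edges coming from tooth $j$ join points of
$$I_j=[t_j-h_j,\ t_j+h_j]$$
to their mirror images in the midpoint $t_j$.

### B. Identifiability

**Theorem 1** (Identifiability, Networks). *For two distinct items on a network $\Gamma$, the following are equivalent.*

*(a) They identify all probability distributions on $\Gamma$.*

*(b) They identify all finitely supported distributions on $\Gamma$.*

*(c) $\Gamma$ is a comb, possibly with rungs, with the items at the ends of its spine, and $\mathcal H$ has no cycle.*

A path with two items is a comb with at most two teeth. Two distinct reflections compose to a nonzero translation, so $\mathcal H$ has no cycle. This recovers [1, Theorem 1], now for arbitrary distributions.

**Corollary 1** (Identifiability, Noisy case). *Theorem 1 remains true when independent noise with any known distribution is added to the answers.*

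Indeed, the characteristic function of the noise is nonzero near $0$, and that of a bounded distance is entire. The noisy distribution therefore determines $q_i$.

## III. TWO ITEMS ON A TREE

### A. Identifiability

By Theorem 1, we need only consider combs without rungs. Define the *excess* of a nonempty list of intervals as half their total length minus the length of their convex hull.

**Reflection test.** Start with the list $(I_j)$ and repeat the following.

1. If at most one interval remains, *accept*. If two intervals have the same midpoint, or some sublist has positive excess, *reject*.
2. Select an interval $J$ with the largest right endpoint. Among the others, select an interval $I$ with the largest right endpoint, and call this endpoint $\beta$.
3. If $\beta$ is at most the midpoint of $J$, delete $J$. Otherwise shrink $J$ about its midpoint until its right endpoint is $\beta$. Then replace the shorter of $I,J$ by its mirror image in the midpoint of the longer.

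One execution of steps 2 and 3 is a *round*.

**Theorem 2** (Identifiability, Trees). *On a comb without rungs, the two items identify all distributions if the test accepts, and fail to do so if it rejects. The test halts when all $t_j,h_j$ are rational. If it runs forever, then*
$$\sum_j m_jt_j+\sum_j n_jh_j=0$$
*for some integers $m_j,n_j$ with $\sum_j n_j>0$. In particular, for any positions it halts for almost all heights.*

**Corollary 2.** *For an unweighted tree and two distinct query nodes, the measurement matrix of [1, Section VI-B] has full column rank if and only if the tree is a comb that the test accepts.*

### B. Recovery Guarantees

For a signed measure on $\mathbb R$, let $\|g\|=\sup_Q|g(Q)|$, where $Q$ ranges over intervals. Let $\hat q_a,\hat q_b$ be the empirical distributions of $n$ independent noiseless answers per item. Choose a distribution $p_{\rm sol}$ on $\Gamma$ that minimizes
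$$\max_{i\in\{a,b\}}\|\mathbf M_ip-\hat q_i\|.$$
A minimizer exists by weak compactness and lower semicontinuity.

**Theorem 3** (Recovery guarantee). *If the two items identify all distributions on a network, then $W_1(p_{\rm sol},p^*)\to0$ almost surely. If the network is a comb without rungs that is accepted after $k$ rounds, then with probability at least $1-\delta$,*
$$W_1(p_{\rm sol},p^*)\le 20\cdot 11^k\,|\Gamma|\sqrt{\frac{\log(4/\delta)}{2n}}.$$

## IV. EXAMPLES

### A. Three Teeth

Take heights $1,4,1$ at positions $0,2,5$, with $D=5$. The list is $[-1,1],[-2,6],[4,6]$. The first round replaces $[4,6]$ by $[-2,0]$. Two deletions follow, and the test accepts.

Now take positions $0,2,4$, with $D=4$. The first round produces a second copy of $[-1,1]$, and the test rejects. Indeed, the groups $\{(0,1),(2,1),(4,1)\}$ and $\{(1,0),(3,0),(2,3)\}$ both report distances $1,3,5$ to each item.

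### B. Four Teeth

Let $\lambda_1,\lambda_2,\lambda_3$ be distinct positive numbers with sum $1$. Let $\Gamma_\lambda$ be the comb with $D=1$ and teeth at $\lambda_1,\lambda_2,\lambda_3,1$, each with height equal to its position.

**Theorem 4.** *The two items identify all distributions on $\Gamma_\lambda$ if and only if the following operation can be repeated forever with all three coordinates of $\lambda$ staying positive: subtract from the largest coordinate the sum of the other two.*

These $\lambda$ are exactly the points of the Rauzy gasket with rationally independent coordinates. They form the gasket minus countably many segments [12, Proposition 2.1]. Their set therefore has Hausdorff dimension between $1.19$ [13] and $1.7415$ [14]. In particular, no finite combination of polynomial inequalities in the edge lengths describes identifiability for four teeth.

## V. PROOFS

Subdivide $\Gamma$ so that $a,b$ are nodes and $r,s$ are affine with slopes $\pm1$ on every edge. Every level set of $r$ or $s$ is finite. Call a level *regular* if it contains no node.

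Let $\mathcal B$ be the bipartite multigraph on two copies of $\mathbb R$ in which each $x\in\Gamma$ is an edge joining $r(x)$ to $s(x)$. Two parallel edges count as a cycle. Alternating signs around a cycle give a null measure. Conversely, the support of a nonzero finitely supported null measure has no vertex of degree one, so it contains a cycle. Hence **(b) holds exactly when $\mathcal B$ is a forest.**

### A. Proof of Theorem 1

**Lemma 1** (cf. [7], [8]). *If $\mathcal B$ is a forest, then $|E|\le|r(E)|+|s(E)|$ for every Borel set $E\subseteq\Gamma$.*

*Proof.* On each edge $e$ we have $s=\pm r+c_e$. Choose a basis of the additive group generated by the $c_e$. Let $A_m$ consist of the elements whose coordinates are at most $m$ in absolute value, and fix $m_0$ with all $c_e\in A_{m_0}$. Put
$$P_m(\theta)=(\theta+A_m)\cup(-\theta+A_m).$$
This union is disjoint for almost every $\theta$.

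If $r(x)\in P_m(\theta)$, then $s(x)\in P_{m+m_0}(\theta)$. A finite forest has no more edges than vertices, so
$$\#\{x\in E:r(x)\in P_m(\theta)\}\le \#\big(r(E)\cap P_m(\theta)\big)+\#\big(s(E)\cap P_{m+m_0}(\theta)\big).$$
Integrating over $\theta\in\mathbb R$ gives
$$\#A_m\,|E|\le\#A_m\,|r(E)|+\#A_{m+m_0}\,|s(E)|.$$
Since $\#A_{m+m_0}/\#A_m\to1$, the lemma follows. $\square$

Clearly (a) implies (b). Assume (b) and let $f$ be null. Steps I–IV show that $f=0$. The idea is that $f$ may be singular, but its primitive is continuous, so Lemma 1 can be applied to the primitive.

**Step I: $f$ has no atoms.** The atoms of $f$ sum to zero on each level. Delete an edge $x$ from $\mathcal B$ and consider the component containing the vertex $r(x)$. It does not contain the vertex $s(x)$. Add the equations of its $r$-levels and subtract those of its $s$-levels. The sums converge absolutely, and all terms cancel except $f(\{x\})$. Thus $f(\{x\})=0$.

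**Step II: a primitive of $f$ also sums to zero on levels.** Turn $\Gamma$ into a tree $T$ by detaching one end of each edge outside a spanning tree. The functions $r,s$ and the atomless measure $f$ carry over to $T$.

For $x$ interior to an edge, let $G(x)$ be the $f$-mass of the component of $T\setminus\{x\}$ that one enters by decreasing $r$. The other component has mass $-G(x)$, because $f$ has total mass zero. On each edge, $G$ is a primitive of $f$, so it is continuous and of bounded variation.

Let $\rho$ be a regular level and $\Omega$ a component of $\{r\le\rho\}$ in $T$. The complement of $\Omega$ has one component for each boundary point $x$ of $\Omega$, with mass $-G(x)$. Hence $f(\Omega)=\sum_{x\in\partial\Omega}G(x)$. Since $f(\{r\le\rho\})=0$, summing over $\Omega$ gives the first identity below. The same argument gives the second, for regular levels $\sigma$ of $s$:
$$\sum_{r(x)=\rho}G(x)=0,\qquad \sum_{s(x)=\sigma}\pm G(x)=0. \tag{2}$$

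**Step III: nonzero values of $G$ come in pairs.** Let $E=\{G\ne0\}$, an open subset of the open edges. By (2), every regular level that meets $E$ meets it at least twice. Therefore $|E|\ge2|r(E)|$ and $|E|\ge2|s(E)|$.

Lemma 1 forces equality in both. So almost every level meets $E$ at most twice. In fact every level does, because three points on one level would persist on all nearby levels. By (2), each regular level of $r$ or $s$ that meets $E$ does so in exactly two points, and $|G|$ is equal at these points.

**Step IV: a level set of $|G|$ contains a cycle.** Suppose $G$ is not constant on some edge. Then $|G|$ takes an interval of values. Banach's indicatrix theorem [15] states that $\int\#\varphi^{-1}(c)\,dc$ equals the total variation of a continuous function $\varphi$ on an interval. Thus $\{|G|=c\}$ is finite for almost every $c$.

Only finitely many points lie on nonregular levels. We can therefore choose $c>0$ so that $Z=\{|G|=c\}$ is finite, nonempty, and avoids these points. By Step III, each point of $Z$ shares its $r$-level with another point of $Z$, and likewise its $s$-level. So $Z$ contains a cycle of $\mathcal B$, a contradiction.

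Hence $G$ is constant on each edge and $f=0$. This proves (a).

**Step V: (b) forces a comb with rungs.** Define $t=(r-s+D)/2$ and $h=(r+s-D)/2\ge0$, so that (1) holds. As $\mathcal B$ has no parallel edges, $(t,h)$ embeds $\Gamma$ in the plane. Each edge becomes a horizontal or vertical segment of the same length. A shortest path from $a$ to $b$ becomes the spine. Shortest paths to $a$ move only left or down, and those to $b$ move only right or down.

Take a point interior to a horizontal edge at height $H>0$. Follow shortest paths toward $a$ and $b$ until they reach the spine, at positions $t'<t''$. Together with the spine between them, they form a simple closed curve $C$ of length $2(t''-t'+H)$. On $C$,
$$t+h\in[t',t''+H],\qquad t-h\in[t'-H,t''].$$
By Lemma 1, both ranges are attained in full. So $C$ contains $(t'',H)$ and $(t',H)$, and it is the boundary of the rectangle $[t',t'']\times[0,H]$.

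Next let $K=[t'-H,t''+H]$, and let $E$ be the set of points of $\Gamma$ with both $t+h$ and $t-h$ in $K$. Since $t+h\ge0$ and $t-h\le D$, Lemma 1 gives
$$|E|\le|K|+|K\cap[0,D]|.$$
The three upper sides of the rectangle contribute $|K|$ to $|E|$, and the spine contributes $|K\cap[0,D]|$. So $E$ contains no other segment. In particular, the rectangle is empty and no vertical edge meets the interior of its top.

Finally, let $y$ be the lowest point of a maximal vertical segment. If $y$ is above the spine, a shortest path to $a$ leaves it along a horizontal edge. Then $y$ lies on the top of one of these rectangles. It cannot be interior to the top, and at a corner the vertical segment would continue downward. So every maximal vertical segment is a tooth, and every horizontal edge above the spine lies in a rung.

**Step VI: from $\mathcal B$ to $\mathcal H$.** On a comb with rungs, label each $s$-level by $D-s=t-h$. The spine points form a matching in $\mathcal B$ that joins the two copies of each $t\in[0,D]$. No other number is used in both copies. Contracting this matching gives $\mathcal H$, up to isolated vertices, and neither creates nor destroys the existence of a cycle. Together with Step V, this shows that (b) and (c) are equivalent. $\square$

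### B. Proof of Theorem 2 and Corollary 2

Let $R_I$ be the reflection in the midpoint of $I$. Let $\mathrm{Odd}(I)$ be the space of finite signed measures $g$ on $I$ with $R_Ig=-g$. Call a list *dependent* if $\sum_j g_j=0$ for some $g_j\in\mathrm{Odd}(I_j)$, not all zero. Let $\kappa\in[1,\infty]$ be the least constant such that
$$\sum_j\|g_j\|\le\kappa\Big\|\sum_jg_j\Big\|\qquad\text{for all } g_j\in\mathrm{Odd}(I_j), \tag{3}$$
with $\kappa=\infty$ if no finite constant works.

**Step I: identifiability is independence.** Put $u=t+h$ and $v=t-h$. Split a measure $f$ into its part $f_0$ on the spine and its parts $f_j$ on the teeth, with their feet excluded. Then
$$u_*f-v_*f=\sum_jg_j,\qquad g_j:=u_*f_j-v_*f_j\in\mathrm{Odd}(I_j). \tag{4}$$
The right half of $g_j$ is $u_*f_j$, and $f_0=u_*f-\sum_ju_*f_j$. So a nonzero null measure gives a dependence.

Conversely, given a dependence, define $f_j$ from the right half of $g_j$, and put
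$$f_0=-\sum_ju_*f_j=-\sum_jv_*f_j.$$
The first expression is supported in $[0,\infty)$ and the second in $(-\infty,D]$. Thus $f_0$ lies on the spine, and $f$ is a nonzero null measure.

**Step II: the effect of a round.** Shrinking or deleting $J$ replaces $\mathrm{Odd}(J)$ by a subspace, so it creates no dependence. The discarded part of $g_J$ is odd, and its right half is the restriction of $\sum_j g_j$ to a half-line. Its norm is therefore at most $2\|\sum_j g_j\|$. Hence $\kappa_{\rm before}\le2+3\kappa_{\rm after}$.

For the mirror move, name the two intervals so that $I\subset J$. The map
$$(g_I,g_J)\mapsto(R_Jg_I,\ g_J+g_I-R_Jg_I)$$
is a sum-preserving bijection from $\mathrm{Odd}(I)\times\mathrm{Odd}(J)$ to $\mathrm{Odd}(R_JI)\times\mathrm{Odd}(J)$. Its inverse has the same form and multiplies the sum of the norms by at most $3$.

So dependence after a round implies dependence before it. Over a whole round,
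$$\kappa_{\rm before}\le2+9\kappa_{\rm after}\le 11\kappa_{\rm after}.$$

**Step III: the verdicts are correct.** A list with at most one interval has $\kappa=1$. Acceptance after $k$ rounds therefore gives $\kappa\le11^k$ for the original list, which is then independent.

Two intervals with the same midpoint are dependent. Otherwise, rejection comes from a sublist with positive excess and distinct midpoints. It has at least two members, so up to translation it is the list of a comb whose outer teeth stand at the items. For that comb, $|\Gamma|-|r(\Gamma)|-|s(\Gamma)|$ equals the excess. Lemma 1 gives a cycle in $\mathcal B$, and Step I gives a dependence.

**Step IV: termination.** Intervals stay inside the original convex hull, and their lengths and right endpoints never increase. For integer data, each round deletes an interval or lowers a right endpoint by at least $2$. So the test halts for integer data, and by scaling for rational data.

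Suppose it runs forever. Let $\mathcal A$ be the sublist of entries selected infinitely often. From some round on, there are no deletions and only members of $\mathcal A$ are selected.

After one more round, the excess of $\mathcal A$ is constant. Mirroring changes neither the lengths nor the hull. An interval shrinks only if it alone has the largest right endpoint, so it was the longer interval of the previous round. Its left endpoint is then shared by the mirror image made in that round. Shrinking thus lowers its half-length and the length of the hull by the same amount.

Whenever a member of $\mathcal A$ is selected, it has the largest right endpoint just before the mirror move. So the right endpoints in $\mathcal A$ have a common limit. The lengths have limits $\ell_j$, and the length of the hull tends to $\ell=\max_j\ell_j$.

A mirror move lowers a right endpoint by the difference of the two selected lengths, so this difference tends to zero. Consequently at least two of the $\ell_j$ equal $\ell$, and the excess is $\frac12\sum_j\ell_j-\ell\ge0$. The test never rejects, so the excess is zero.

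Moreover $\#\mathcal A\ge3$. With only two members, the distance between their midpoints would be a positive constant, and each round would lower an endpoint by twice that constant.

By induction on the rounds, every midpoint is an integer combination of the original $t_j$. Every half-length is one original $h_i$ plus such a combination. The excess of $\mathcal A$ is therefore an integer combination of the $t_j$ and $h_j$ in which the coefficients of the $h_j$ sum to $\#\mathcal A-2>0$. This proves Theorem 2.

**Step V: unweighted trees.** If the tree is not a comb, then some node has two neighbors off the spine that are both farther from the spine than it is. They give equal columns in the matrix. If the tree is a comb, the test halts, and acceptance gives full rank.

Suppose the test rejects. The constructions in Steps I and II preserve integer supports, so it suffices to find an integer-supported dependence in the final list. For a repeated midpoint $t$, use $\delta_{t+1}-\delta_{t-1}$. For positive excess, count dimensions. The integer-supported part of $\mathrm{Odd}(I)$ has dimension $|I|/2$, while the zero-mass measures on the integers of the hull have dimension equal to its length. $\square$

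### C. Proof of Theorem 3

Minimality and the triangle inequality give
$$\max_i\|\mathbf M_i(p_{\rm sol}-p^*)\|\le2\max_i\|\hat q_i-q_i\|.$$
The right side tends to zero almost surely. So every weak limit point of $p_{\rm sol}$ has the same distance distributions as $p^*$, which proves consistency.

For the rate, put $\varepsilon=\sqrt{\log(4/\delta)/(2n)}$. An empirical distribution function deviates uniformly by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ [16]. With probability at least $1-\delta$, the measure $f=p_{\rm sol}-p^*$ therefore has $\|u_*f\|,\|v_*f\|\le4\varepsilon$. By (3) and (4),
$$\sum_j\|g_j\|\le8\kappa\varepsilon,\qquad \|f_0\|\le4\varepsilon+8\kappa\varepsilon.$$
Hence the $f$-mass on either side of any interior point of an edge is at most $20\kappa\varepsilon$ in absolute value. On a tree, $W_1$ is the integral of this absolute mass with respect to length [17]. Since $\kappa\le11^k$, the bound follows. $\square$

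### D. Proof of Theorem 4

After rescaling, the list is $[0,\lambda_j]$ for $j=0,1,2,3$, where $\lambda_0=\lambda_1+\lambda_2+\lambda_3$. An edge of $\mathcal H$ with label $j$ joins distinct numbers $x,y\ge0$ with $x+y=\lambda_j$.

If $\lambda_1>\lambda_2+\lambda_3$, one round replaces $[0,\lambda_0]$ by $[0,\lambda_1']$, where $\lambda_1'=\lambda_1-\lambda_2-\lambda_3$. The result is the list for $(\lambda_1',\lambda_2,\lambda_3)$, in which the old label $1$ has become label $0$. The other two indices behave symmetrically.

**Step I: the operation stops.** Then we reach a positive triple satisfying the weak triangle inequalities. If two coordinates coincide, the list is dependent. Otherwise the three numbers $\lambda_0/2-\lambda_j$, $j=1,2,3$, are distinct and nonnegative, and they form a triangle in $\mathcal H$. The measures $\delta_x-\delta_y$ along its edges give a dependence. By Section V-B, the original comb is not identifiable.

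**Step II: the operation continues forever.** Each index is the largest infinitely often. Otherwise its coordinate would eventually be a positive constant, and every later step would lower $\lambda_0$ by at least that constant.

Suppose $\mathcal H$ has a cycle. If it has no edge labeled $0$, it passes unchanged to the next stage. Each label eventually becomes $0$, so we reach a stage where the cycle uses label $0$. Say that $\lambda_1$ is largest at this stage. We construct a shorter cycle at the next stage.

Both ends of a $0$-edge of the cycle carry another edge, so they are at most $\lambda_1$. Their sum is $\lambda_0$, so both are at least $\lambda_2+\lambda_3$. The two adjacent edges therefore have label $1$. The cycle cannot use only labels $0$ and $1$, because those reflections compose to a nonzero translation. So its $0$-edges lie in maximal paths $x_0,\dots,x_{2m+1}$ with labels $1,0,1,\dots,0,1$ and $m\ge1$.

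Replace each such path by
$$\lambda_1-x_1,\ \lambda_1-x_2,\ \dots,\ \lambda_1-x_{2m}.$$
This sequence has the same ends and two fewer edges. Its terms are distinct and nonnegative, and consecutive terms sum to $\lambda_1'$ or $\lambda_1$. We obtain a shorter closed walk at the next stage. It traverses some edge labeled $2$ or $3$ exactly once, so it contains a shorter cycle.

Cycles cannot shorten forever. Hence $\mathcal H$ has no cycle, and Theorem 1 applies. $\square$

## VI. EXTENSIONS TO THREE ITEMS AND HIGHER DIMENSIONS

### A. Three Items

**Theorem 5.** *Let $t_1,t_2,t_3>0$ have pairwise irrational ratios. Take a star with four legs of length $\Lambda=t_1+t_2+t_3$, and place item $i$ on leg $i$ at distance $t_i$ from the center, for $i=1,2,3$. These items identify all finitely supported distributions. However, they cannot distinguish the uniform distribution from some other distribution with a piecewise constant density.*

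*Proof.* Let $F$ be the image of $f$ under distance from the center. Let $f_i$ be the image of its restriction to leg $i$, with the center excluded. Put
$$\Phi(z)=\int\cos(z\rho)\,dF,\qquad \Psi(z)=\int\sin(z\rho)\,dF,\qquad \Psi_i(z)=\int\sin(z\rho)\,df_i.$$
The distance to item $i$ is $|t_i-\rho|$ on leg $i$ and $t_i+\rho$ elsewhere. Taking the cosine transform of $\mathbf M_if$ shows that $f$ is null exactly when
$$\cos(t_iz)\,\Phi(z)=\sin(t_iz)\,\big(\Psi(z)-2\Psi_i(z)\big),\qquad i=1,2,3. \tag{5}$$

**Step I: finite support.** Suppose a finite exponential sum with frequencies in $[-A,A]$ vanishes at $m\pi/t$ for all integers $m\ne0$. Reduce its coefficient measure modulo $2t$. All its Fourier coefficients of nonzero index vanish, so it is a multiple of length. It has finite support, so it is zero. The terms in each residue class thus form an exponential times a polynomial in $e^{2\mathrm itz}$ that vanishes at $1$. The sum is therefore $\sin(tz)$ times an exponential sum with frequencies in $[-A+t,A-t]$.

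Let $f$ be null and finitely supported. By (5), $\Phi$ vanishes at every $m\pi/t_i$. These three progressions meet only at $0$, so we can divide three times and obtain $\Phi=c\prod_i\sin(t_iz)$. As $\Phi$ is even, $c=0$. Then $F=0$, and (5) gives $f_1=f_2=f_3=0$. Hence $f=0$.

**Step II: a null density.** Set
$$\Phi(z)=z^{-1}\sin(t_1z)\sin(t_2z)\sin(t_3z).$$
This is a linear combination of functions $z^{-1}\sin(yz)=\int_0^y\cos(z\rho)\,d\rho$ with $0\le y\le\Lambda$. So it is the cosine transform of a nonzero step density $F$ on $[0,\Lambda]$.

For $\{i,j,l\}=\{1,2,3\}$, equation (5) requires
$$2\Psi_i=\Psi-z^{-1}\cos(t_iz)\sin(t_jz)\sin(t_lz).$$
The last term is a combination of functions $z^{-1}(1-\cos yz)=\int_0^y\sin(z\rho)\,d\rho$ with $0\le y\le\Lambda$. So a step density $f_i$ on $[0,\Lambda]$ meets this requirement.

Put $F-f_1-f_2-f_3$ on the fourth leg. The resulting $f$ is nonzero and null, and it has a bounded density. Adding a small multiple of $f$ to the uniform distribution completes the proof. $\square$

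### B. Higher Dimensions

Two items never suffice in a metric space that contains a topological disk. Either $(r,s)$ is not injective on the disk, or its image has interior by invariance of domain. In the second case, the corners of a small axis-parallel rectangle give a null measure on four points. So among finite connected polyhedra with shortest-path distance, only networks can be identifiable from two items.

## VII. CONCLUSION AND FUTURE WORK

Two items identify every distribution on a network exactly when the network is a comb, possibly with rungs, whose graph $\mathcal H$ has no cycle. Every failure is witnessed by finitely many users, which is no longer true for three items.

The criterion covers all real edge lengths. The reflection test covers only trees, and it can run forever on a null set of heights, as it does on the identifiable combs of Theorem 4. Recovery rates in those cases, on networks with rungs, and under noise remain open.
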